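\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\K}{\mathbf K}
\newcommand{\e}{\mathsf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Forecast Horizon of Error Scaling Laws\\ for Kernel Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws are measured on small data sets in order to predict the error on large ones. We determine how far this is possible for margin-maximizing Support Vector Machines (SVMs) with noiseless labels, under the Gaussian design and a capacity condition, for arbitrary target functions. From $n$ labels and the Gram matrix of $m\ge n$ inputs, the error $\epsilon(N)$ at a future sample size $N$ can be forecast with vanishing relative error as long as $N\epsilon(N)\ll m$ and $N\epsilon(n)^2\ll n^2\epsilon(N)^3$. The forecaster does not know the covariance, does not assume that the curve is a power law, and abstains when it cannot answer. Around every learning curve, neither condition can be relaxed by any power: beyond them, no procedure can tell the curve from one that stops decreasing. For a law $\epsilon\sim n^{-a}$ the horizon is $\min\{m^{1/(1-a)},\,n^{(2+2a)/(1+3a)}\}$. It exceeds $n$ by a power of $n$ even without unlabelled data.
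\end{abstract}

\section{Introduction and related work}

The practical value of a scaling law \cite{hestness,kaplan} lies in extrapolation: one measures it on the data at hand and decides whether to collect more. For kernel classification, Cui, Loureiro, Krzakala and Zdeborov\'a \cite{cui} argued that with Gaussian features, capacity $\alpha$ and source $r$, the error of the max-margin SVM decays as
\begin{equation}\label{eq:a}
\epsilon\sim n^{-a},\qquad a=\frac{\alpha\min(r,\frac12)}{1+\alpha\min(r,\frac12)} .
\end{equation}
Their aim was to predict error rates on real data. To test \eqref{eq:a}, they measured $\alpha$ and $r$ on a complete data set and trained on subsets of it. This leaves open what can be said about sample sizes \emph{larger} than the available one. A measured source coefficient describes the target only along the directions that the data resolve, and the curve may bend once these are exhausted. The present work determines how far ahead the data fix the learning curve.

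\subsection*{Related works}

\paragraph{Learning curves for SVMs ---} Exact asymptotics are known when the dimension is proportional to the sample size \cite{montanari,loureiro}. The rate \eqref{eq:a} was obtained in \cite{cui} by applying them heuristically in infinite dimension. For ridge regression, the analogous step is justified in \cite{cheng}. These formulas take the population covariance and the target as inputs.

\paragraph{Extrapolating learning curves ---} The usual method fits a parametric curve \cite{cortes}. Its instability, which comes largely from the fitted error floor, is documented in \cite{lourie}. A continuation problem for learning curves on panel data is analysed in \cite{left}. For kernel regression, the risk and the exponents can be estimated from the training set \cite{jacot,wei}. The model for a sharp horizon is the unseen species problem, where $n$ samples predict up to size $n\log n$ and no further \cite{orlitsky}.

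\paragraph{Estimating learnability ---} The closest results estimate the error of the \emph{best} linear predictor in dimension $D$ from fewer than $D$ samples \cite{dicker,verzelen,kong}. For a logistic model with known covariance, Kong and Valiant \cite{kong} reach additive accuracy $(\sqrt D/n)^{1/2}$. Lower bounds for unknown covariance are given in \cite{verzelen,kong}. We borrow from these works the use of quadratic $U$-statistics and of moment matching, and from \cite{robins} the idea of applying such statistics to the residuals of a pilot estimator. Our target is different. It is the error of an actual algorithm at a finite future sample size, it tends to zero, and it must be found to relative accuracy.

\subsection*{Main contribution}

Let $\e(N)$ be the order of magnitude of the SVM error at sample size $N$, defined in \eqref{eq:e}. Suppose that we hold $m$ inputs, $n$ of them labelled. We show that the forecast horizon is set by two conditions:
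\begin{equation}\label{eq:horizon}
\underbrace{N\,\e(N)\lesssim m}_{\text{inputs}},\qquad\qquad
\underbrace{N\,\e(n)^2\lesssim n^2\,\e(N)^3}_{\text{labels}} .
\end{equation}
Inside \eqref{eq:horizon}, one explicit procedure forecasts the error, prefactor included, for every target (Theorem \ref{thm:upper}). Outside \eqref{eq:horizon}, every learning curve has a statistically indistinguishable twin that stalls (Theorem \ref{thm:lower}). The two statements match up to arbitrarily small powers.

The first condition reflects a property of noiseless classification. An SVM trained on $N$ points uses only about $N\e(N)$ directions of feature space. The $n$ inputs of a training set therefore already explore directions that its labels will reach much later. This gives a polynomial horizon with no prior on the target, no knowledge of the covariance and no additional data.

Both theorems use a sharp formula for the SVM learning curve of an arbitrary target (Theorem \ref{thm:law}). All proofs are in the appendices.

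\section{Setting}

\subsection{Kernel classification}

We work in the Gaussian design of \cite{cui}. The features are $\psi(x)=\Sigma^{1/2}z$, where $z$ has i.i.d.\ standard Gaussian coordinates and $\Sigma=\mathrm{diag}(\omega_1,\omega_2,\dots)$. The kernel is $K(x,x')=\psi(x)^\top\psi(x')$. We write a score function as $\ip vz$, so that its $L^2$ norm is $\|v\|$ and its RKHS norm is given by $\|v\|_\HH^2=\sum_kv_k^2/\omega_k$. The labels are
\[
y=\sign\ip\beta z,\qquad \|\beta\|=1 .
\]
The \emph{teacher} $\beta$ is proportional to $\Sigma^{1/2}\theta^\star$ in the notation of \cite{cui}, and need not belong to $\HH$. The max-margin SVM on $N$ samples is
\[
\hat v=\operatorname{argmin}\{\|v\|_\HH:\ y_i\ip v{z_i}\ge1\ \text{ for all }i\le N\}.
\]
Its test error $\epsilon_N$ is the angle between $\hat v$ and $\beta$, divided by $\pi$. It is a random variable.

\subsection{Capacity condition and spectral profile}

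We assume that for some fixed $\alpha>1$ and $A\ge1$,
\begin{equation}\label{eq:cap}
A^{-1}k^{-\alpha}\le\omega_k\le Ak^{-\alpha}.
\end{equation}
Constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$, $A$ and parameters declared fixed. No source condition is imposed. For $\kappa>0$ put
\[
q_k=\frac{\omega_k}{\omega_k+\kappa},\qquad D(\kappa)=\sum_kq_k,\qquad R(\kappa;v)=\sum_k(1-q_k)v_k^2,\qquad R(\kappa)=R(\kappa;\beta).
\]
Let $\kappa_D$ solve $D(\kappa)=D$, and write $R_D=R(\kappa_D)$. We shall see that $R_D$ is the squared error with which $D$ random features approximate the teacher. By \eqref{eq:cap}, for $D\ge1$ and $\kappa=\kappa_D$,
\begin{equation}\label{eq:basic}
\kappa\asymp D^{-\alpha},\qquad 1-q_k\asymp\min\{1,(k/D)^\alpha\},\qquad \sum_k q_k^2\asymp\sum_k q_k(1-q_k)\asymp D .
\end{equation}
The function $R(\kappa)$ increases and $R(\kappa)/\kappa$ decreases. Hence
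\begin{equation}\label{eq:slow}
c\,(D/D')^\alpha R_D\le R_{D'}\le R_D\qquad(1\le D\le D').
\end{equation}
Let $D_N$ be the unique solution of $\sqrt{R_D}=D/N$, and define
\begin{equation}\label{eq:e}
\e(N)=\frac{D_N}N=\min_{D>0}\max\Big\{\frac DN,\sqrt{R_D}\Big\}.
\end{equation}
Then $\e(N)$ decreases, $D_N$ increases, and $cN^{2/(2+\alpha)}\le D_N\le N$.

\subsection{Forecasts}

A \emph{forecaster} sees the Gram matrix $\K$ of $m\ge n$ independent inputs and the labels of the first $n$. This is the information available to a kernel method. Given $N\ge n$, it either abstains or returns a number $\hat\epsilon_N$. This number is compared with the error $\epsilon_N$ of an SVM trained on $N$ fresh samples. Forecasters may be randomized.

Limits are taken as $n\to\infty$. The quantities $m$, $N$, $\Sigma$ and $\beta$ may all depend on $n$. We only require that learning has begun, in the sense that $\e(n)\to0$. This is automatic for a fixed teacher.

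\section{Max-margin classification}

\subsection{Self-consistent equations}

Define the local exponent
\begin{equation}\label{eq:theta}
\vartheta(\kappa)=\frac{\sum_kq_k^2}{D(\kappa)}+\frac{\sum_k(1-q_k)^2\beta_k^2}{2R(\kappa)}
=\frac32+\frac{d\log\big(D(\kappa)/\sqrt{R(\kappa)}\big)}{d\log\kappa}.
\end{equation}
When $D(\kappa)\ge1$, \eqref{eq:basic} gives $\vartheta\in[c,\frac32-c]$. Differentiating the sums gives $|d\vartheta/d\log\kappa|\le C$.

Let $M_j(\tau)=\E(\tau+h)_+^j$ with $h$ standard Gaussian. The ratio $M_3/M_1$ is the second moment of the density proportional to $xe^{\tau x-x^2/2}$ on $x>0$. It therefore increases strictly from $2$ to $\infty$ on $\tau\ge0$. For $\vartheta\in(0,\frac32)$ let $\tau=\tau(\vartheta)>0$ solve $M_3/M_1=3/\vartheta$, and set
\begin{equation}\label{eq:curve}
\mathsf N=\frac{\sqrt\pi\,D}{2M_1(\tau)\sqrt{\vartheta R}},\qquad\qquad \mathsf E=\frac{\sqrt{2\vartheta R}}{\pi}.
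\end{equation}
As $\kappa$ varies, the point $(\mathsf N(\kappa),\mathsf E(\kappa))$ traces the learning curve.

\begin{theorem}\label{thm:law}
Let $N\to\infty$, and let $\Sigma,\beta,\kappa$ depend on $N$ in such a way that $R(\kappa)\to0$ and $\mathsf N(\kappa)/N\to1$. Then $\epsilon_N/\mathsf E(\kappa)\to1$ in probability. Moreover $\|\hat v\|_\HH^2/\|\hat v\|^2\le CR(\kappa)/\kappa$ with probability tending to one.
\end{theorem}

Equations \eqref{eq:curve} can be read as the small-error form of the self-consistent equations of \cite{cui}. As a check, $\vartheta=1$ gives $\mathsf E\approx0.50\,D/\mathsf N$, the classical value for the maximal stability perceptron in dimension $D$ \cite{opper}.

\subsection{Decay rates}

The function $\mathsf N$ is continuous, and $\mathsf N\asymp D/\sqrt R$ when $D\ge1$. So for large $N$ the equation $\mathsf N(\kappa)=N$ has a solution with $D(\kappa)\asymp D_N$ and $\mathsf E(\kappa)\asymp\e(N)$. Consequently, whenever $\e(N)\to0$,
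\begin{equation}\label{eq:order}
\epsilon_N\asymp\e(N)\quad\text{with probability tending to one.}
\end{equation}
The source condition of \cite{cui} reads $\beta_k^2\asymp k^{-1-2\alpha r}$ with $r>0$. It gives $R_D\asymp D^{-2\alpha\min(r,1/2)}$, with an extra factor $\log D$ at $r=\frac12$. Thus $\e(N)=N^{-a+o(1)}$, which is \eqref{eq:a}.

\section{Forecasting the learning curve}

\subsection{The forecaster}

By Theorem \ref{thm:law}, it suffices to estimate $R_D$ and $\kappa_D$ at values of $D$ far above those that $n$ labels can learn. We do so from the mistakes of a pilot classifier.

\paragraph{Pilot ---} Take disjoint sets $I_1,I_2$ of $n'=\lfloor n/3\rfloor$ labelled points each. Let $I_3$ contain the other $M=m-2n'$ inputs. Train an SVM $\hat f$ on $I_1$, and scale it to have mean square one on $I_3$. Let $\hat\epsilon_0$ be its error rate on $I_2$, and put
\[
\xi_i=\sqrt{\pi/2}\,\big(y_i-\sign\hat f(x_i)\big),\qquad i\in I_2 .
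\]

\paragraph{Random features ---} For an integer $D\le M/2$, draw an $m\times D$ standard Gaussian matrix $\Xi$. Let $F_i\in\mathbb R^D$ be the rows of $\K^{1/2}\Xi$. Regress $\hat f$ on these features by least squares over $I_3$, and let $\varrho_i$ be the residual of this fit at $x_i$, for $i\in I_2\cup I_3$. With $\Theta=(M-D-1)\big(\sum_{i\in I_3}F_iF_i^\top\big)^{-1}$, set
\begin{gather}
\hat R_D=\frac{\sum_{i\in I_3}\varrho_i^2}{M-D}+\frac2{n'}\sum_{i\in I_2}\xi_i\varrho_i+4\sin^2\frac{\pi\hat\epsilon_0}2-\frac{\sum_{i\ne j\in I_2}\xi_i\xi_jF_i^\top\Theta F_j}{n'(n'-1)},\label{eq:Rhat}\\
\hat\kappa_D=\frac1{\tr\Theta},\qquad\qquad \hat\nu_D=\frac{\hat\epsilon_0\sqrt{D+n\hat\epsilon_0}}n .\nonumber
\end{gather}
The last quantity estimates the noise level of $\hat R_D$.

\paragraph{Output ---} Let $L=e^{\sqrt{\log n}}$. Run through the grid $d_j=\lceil L(1+1/\log n)^j\rceil$, $j=0,1,\dots$, retaining points for as long as
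\[
d_j\le\min(M/2,n^2)\qquad\text{and}\qquad \hat R_{d_j}\ge L\hat\nu_{d_j}.
\]
For each pair of consecutive retained points, compute $\hat\vartheta_j$ from the last expression in \eqref{eq:theta}, using the estimates and a finite difference between $d_j$ and $d_{j+1}$. Insert $(d_j,\hat R_{d_j},\hat\vartheta_j)$ in \eqref{eq:curve} to get $(\hat{\mathsf N}_j,\hat{\mathsf E}_j)$. Return $\hat\epsilon_N=\hat{\mathsf E}_j$ for the first $j$ with $\hat{\mathsf N}_j\ge N$. Abstain if there is no such $j$, or if a quantity is undefined.

The procedure runs in polynomial time and uses neither $\alpha$ nor $A$.

\begin{theorem}[Forecasting up to the horizon]\label{thm:upper}
Assume \eqref{eq:cap}, $\e(n)\to0$ and $N\ge n$.
\begin{enumerate}
\item[(a)] For every $\delta>0$, the probability that the forecaster answers and $|\hat\epsilon_N/\epsilon_N-1|>\delta$ tends to zero.
\item[(b)] It answers with probability tending to one if, for some fixed $\eta>0$,
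\[
N\e(N)\le m^{1-\eta}\qquad\text{and}\qquad N\e(n)^2\le n^{2-\eta}\,\e(N)^3 .
\]
\end{enumerate}
\end{theorem}

\subsection{Beyond the horizon}

For a prior $\Pi$ on teachers, let $\Prob_\Pi$ denote the law of the forecaster's data. We write $\e_{\beta'}$ for the curve \eqref{eq:e} of a teacher $\beta'$.

\begin{theorem}[Indistinguishable futures]\label{thm:lower}
Assume \eqref{eq:cap} and $\e(n)\to0$. Let $N'\ge N\ge n$, and suppose that for some fixed $\eta>0$,
\[
\text{(i)}\ \ N\e(N)\ge m^{1+\eta}\qquad\text{or}\qquad\text{(ii)}\ \ N\e(n)^2\ge n^{2+\eta}\,\e(N)^3 .
\]
Then there are priors $\Pi_0,\Pi_1$ with $\mathrm{TV}(\Prob_{\Pi_0},\Prob_{\Pi_1})\to0$ such that
\begin{align*}
\e_{\beta'}(k)&\asymp\e(k)&&\text{for all }k\ge n\text{ and all }\beta'\text{ in the support of }\Pi_0,\\
\e_{\beta'}(k)&\asymp\max\{\e(k),\e(N)\}&&\text{for all }n\le k\le N'\text{ and all }\beta'\text{ in the support of }\Pi_1 .
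\end{align*}
In case (i) this remains true if the eigenvalues of $\Sigma$ and all $m$ real-valued scores $\ip{\beta'}{z_i}$ are revealed. In case (ii) it remains true if $\Sigma$ and the vectors $z_i$ are revealed, for any $m$.
\end{theorem}

Call a forecaster \emph{reliable} if, for some constant $C_0$ and along every sequence with $\e(n)\to0$, the probability that it answers and errs by a factor larger than $C_0$ tends to zero. This is much weaker than Theorem \ref{thm:upper}(a).

Suppose that $\e(N')/\e(N)\to0$ in Theorem \ref{thm:lower}. By \eqref{eq:order}, up to events of vanishing probability, a reliable answer at $N'$ is at most $C\e(N')$ under $\Pi_0$ and at least $c\,\e(N)$ under $\Pi_1$. The two laws merge, so every reliable forecaster must abstain with probability tending to one.

\subsection{Optimal horizon under source and capacity conditions}

\begin{corollary}\label{cor}
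Let $\e(k)=k^{-a+o(1)}$ with $0<a<1$, as in \eqref{eq:a}. Let $m=\lceil n^\chi\rceil$ with $\chi\ge1$, and put
\begin{equation}\label{eq:gamma}
\gamma^\star=\min\Big\{\frac{\chi}{1-a},\ \frac{2+2a}{1+3a}\Big\}>1 .
\end{equation}
For $1\le\gamma<\gamma^\star$, the error at sample size $\lceil n^\gamma\rceil$ is forecast with vanishing relative error. For $\gamma>\gamma^\star$, every reliable forecaster abstains with probability tending to one on some sequence of teachers whose learning curves equal $\e$ up to constants.
\end{corollary}

The first claim is Theorem \ref{thm:upper}. For the second, apply Theorem \ref{thm:lower} with $N'=\lceil n^\gamma\rceil$ and $N=\lceil n^{\gamma_0}\rceil$, where $\gamma^\star<\gamma_0<\gamma$.

The two terms in \eqref{eq:gamma} vary in opposite directions with $a$. Without unlabelled data ($\chi=1$) they cross at $a=(\sqrt{17}-3)/4\approx0.28$, where $\gamma^\star\approx1.39$. Slower laws are limited by the number of inputs, and unlabelled data extend their horizon, up to nearly $n^2$ as $a\to0$. Faster laws are limited by the number of labels, and unlabelled data do not change their horizon exponent.

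\section{Remarks for real data-sets}

The table evaluates \eqref{eq:gamma} at the exponents measured in \cite{cui}. It shows what the Gaussian model implies for these values. We have run no experiments, and real features need not be Gaussian.

\begin{center}
\begin{tabular}{|l|l||c|c|c|}
\hline
Data set&Kernel&$a$&$\gamma^\star$ for $m=n$&$\gamma^\star$ for unlimited $m$\\ \hline
CIFAR 10&polynomial&0.095&1.10&1.70\\
CIFAR 10&RBF&0.067&1.07&1.78\\
Fashion MNIST&RBF&0.28&1.39&1.39\\
MNIST&RBF&0.39&1.28&1.28\\ \hline
\end{tabular}
\end{center}

Theorem \ref{thm:lower} applies to any larger model that contains the Gaussian design. In particular, a fitted power law that is continued past the horizon rests on an assumption that the data cannot check.

\section{Conclusion}

Under the Gaussian design, a training set determines the SVM learning curve, prefactor included, polynomially far beyond its own size. The limits are those in \eqref{eq:horizon}, and they can be detected from the data. We have not determined the subpolynomial factors at the horizon. Theorem \ref{thm:upper} uses Gaussianity through exact identities, and its extension to other features remains open.

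\appendix

\section{Learning curve of the margin-maximizing SVM}

We prove Theorem \ref{thm:law}. For $v\in\HH$ write $b=\ip v\beta$, $u=v-b\beta$ and $\sigma=\|u\|$. When $b>0$, the error of $v$ is $\pi^{-1}\arctan(\sigma/b)$. With $t_i=\ip\beta{z_i}$, the vector $v$ is \emph{feasible} if $b|t_i|+\ip u{y_iz_i}\ge1$ for all $i$. On $\beta^\perp$, the vectors $y_iz_i$ are standard Gaussian and independent of $t$.

\subsection{Gaussian comparison}

Let $h\in\mathbb R^N$ and $g\in\mathbb R^{\mathbb N}$ be independent standard Gaussian vectors, independent of $t$. Call $v$ \emph{auxiliary feasible} if
\[
\|(\mathbf 1-b|t|-\sigma h)_+\|\le\ip gu .
\]

\begin{lemma}\label{lem:cgmt}
Let $S$ be a deterministic set that is bounded in $\HH$ and closed in $\ell^2$. The probability that $S$ contains a feasible point is at most twice the probability that it contains an auxiliary feasible point. If $S$ is convex, the probability that it contains no feasible point is at most twice the probability that it contains no auxiliary feasible point.
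\end{lemma}

\begin{proof}
We use the Gaussian min-max theorem of \cite{toh}. For $u,\lambda$ in compact subsets of Euclidean spaces, a continuous $\varphi$, and standard Gaussian $G,g,h$, let
\[
X=\min_u\max_\lambda\{\lambda^\top Gu+\varphi(u,\lambda)\},\qquad
Y=\min_u\max_\lambda\{\|u\|h^\top\lambda+\|\lambda\|g^\top u+\varphi(u,\lambda)\}.
\]
Then $\Prob(X<c)\le2\Prob(Y\le c)$. If the sets are convex and $\varphi$ is convex-concave, then also $\Prob(X>c)\le2\Prob(Y\ge c)$.

Condition on $t$. Take $\lambda\ge0$ with $\|\lambda\|\le1$, and $\varphi=\ip\lambda{\mathbf 1-b|t|}$, where $b$ is the largest value compatible with $u$. Apply the theorem to finite subsets of $S$ that increase to a dense subset, or to their convex hulls for the second claim. Since $\tr\Sigma<\infty$, the set $S$ is compact in $\ell^2$ and the Gaussian linear forms are almost surely continuous on it. So the minima converge to those over $S$. Up to a change of sign of $G,g,h$, these are nonnegative and vanish exactly when $S$ contains a feasible, respectively auxiliary feasible, point. Let $c\downarrow0$.
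\end{proof}

\subsection{Limits in the auxiliary problem}

Since $R(\kappa)\ge\kappa/(A+\kappa)$, we have $\kappa\to0$ and $D\to\infty$. It suffices to treat subsequences along which $\vartheta(\kappa)$ converges. Write $\vartheta$ for the limit, $\tau=\tau(\vartheta)$, and
\[
\sigma_*=\frac1\tau,\qquad w=\frac{\sigma_*^2}\vartheta,\qquad b_*=\sqrt{\frac w{2R}},\qquad\mu=\sqrt{\frac wD},\qquad
\Phi(\sigma)=\frac13\sqrt{\frac2\pi}\,\E(1+\sigma h_1)_+^3 .
\]
Gaussian integration by parts gives $\Phi'(\sigma)=2\sigma\sqrt{2/\pi}\,\E(1+\sigma h_1)_+$. The definitions of $\tau$ and $\mathsf N$ then give
\begin{equation}\label{eq:ident}
\sigma_*\Phi'(\sigma_*)=2\vartheta\,\Phi(\sigma_*),\qquad\qquad \mu^2N\Phi(\sigma_*)/b_*\to w^2 .
\end{equation}

Fix $\bar b>0$ and $\sigma\in\mathbb R$. As $b_*\to\infty$, the variable $(1-\bar bb_*|t_1|-\sigma h_1)_+^2$ has mean $(1+o(1))\Phi(\sigma)/(\bar bb_*)$ and second moment $O(1/b_*)$. Since $N/b_*\asymp D\to\infty$, Chebyshev's inequality yields
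\begin{equation}\label{eq:lln}
\mu\,\|(\mathbf 1-\bar bb_*|t|-\sigma h)_+\|\to w\sqrt{\frac{\Phi(\sigma)}{\bar b\,\Phi(\sigma_*)}}
\end{equation}
in probability. The left side is convex in $(\bar b,\sigma)$, so the convergence is uniform on compact sets \cite{pollard}.

Define $\tilde u_k=\mu q_kg_k-b_*(1-q_k)\beta_k$ and $v_*=b_*\beta+\tilde u$. Then $v_{*k}=q_k(\mu g_k+b_*\beta_k)$, so $v_*\in\HH$ and
\begin{equation}\label{eq:kkt}
\kappa\Sigma^{-1}v_*=\mu g-\tilde u .
\end{equation}
Recall that $\mu^2D=w$ and $b_*^2R=w/2$. The following limits hold in probability:
\begin{equation}\label{eq:four}
\|\tilde u\|^2\to w\vartheta=\sigma_*^2,\qquad\mu\ip g{\tilde u}\to w,\qquad b_*\ip{\mu g-\tilde u}\beta\to\frac w2,\qquad\ip{\tilde u}\beta\to0 .
\end{equation}
Indeed each variance is $O(1/D)$, and the means are $\mu^2\sum q_k^2+b_*^2\sum(1-q_k)^2\beta_k^2$, $\mu^2D$, $b_*^2R$ and $-b_*R$. By \eqref{eq:kkt} and \eqref{eq:four},
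\[
\kappa\|v_*\|_\HH^2=\ip{\mu g-\tilde u}{b_*\beta+\tilde u}\to V:=\tfrac32w-\sigma_*^2 .
\]

\subsection{Localization of the minimizer}

Let $\mathcal B=[\frac12,2]\times[0,2\sigma_*]$ and
\[
H(\bar b,\sigma)=\frac{w\bar b}2+w\sqrt{\frac{\Phi(\sigma)}{\bar b\,\Phi(\sigma_*)}}-\sigma_*\sigma .
\]
The minimum over $\bar b>0$ is attained only at $\bar b=(\Phi(\sigma)/\Phi(\sigma_*))^{1/3}$. Its value is
\[
\tfrac32w\,(\Phi(\sigma)/\Phi(\sigma_*))^{1/3}-\sigma_*\sigma .
\]
This function of $\sigma$ is strictly convex by Minkowski's inequality in $L^3$, and stationary at $\sigma_*$ by \eqref{eq:ident}. So $H$ has the unique minimizer $(1,\sigma_*)$, with value $V$. Fix $0<\delta<\min(\frac12,\sigma_*)$. There is $c_\delta\in(0,1)$ such that $H\ge V+c_\delta$ on
\[
\mathcal B_\delta=\{(\bar b,\sigma)\in\mathcal B:\ |\bar b-1|+|\sigma-\sigma_*|\ge\delta\}.
\]
With $\bar b=b/b_*$, consider the two subsets of the ball $\{\kappa\|v\|_\HH^2\le V+c_\delta\}$ defined by
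\[
S_1:\ |\bar b-1|\le\tfrac14,\ \sigma\le\tfrac32\sigma_*;\qquad\qquad S_2:\ (\bar b,\sigma)\in\mathcal B_\delta .
\]

\emph{The set $S_1$ contains a feasible point.} Fix $s>1$ close to $1$. By \eqref{eq:four}, the vector $sv_*$ has $(\bar b,\sigma)\to(s,s\sigma_*)$ and $\mu\ip gu\to sw$, and it lies in $S_1$ with probability tending to one. Since $\Phi(s\sigma_*)<s^3\Phi(\sigma_*)$, \eqref{eq:lln} shows that it is auxiliary feasible. The set $S_1$ is convex, so Lemma \ref{lem:cgmt} applies.

\emph{The set $S_2$ contains no feasible point.} Let $v\in S_2$ be auxiliary feasible. By \eqref{eq:kkt}, \eqref{eq:lln} and \eqref{eq:four}, uniformly in $v$,
\begin{align*}
\kappa\|v\|_\HH^2&\ge2\ip{\mu g-\tilde u}v-\kappa\|v_*\|_\HH^2\\
&\ge2\big(\bar b\,b_*\ip{\mu g-\tilde u}\beta+\mu\ip gu-\|\tilde u\|\sigma\big)-\kappa\|v_*\|_\HH^2\\
&\ge2H(\bar b,\sigma)-V-o_\Prob(1)\ \ge\ V+2c_\delta-o_\Prob(1).
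\end{align*}
With probability tending to one this contradicts $v\in S_2$. Lemma \ref{lem:cgmt} applies again.

On these two events, $\kappa\|\hat v\|_\HH^2\le V+c_\delta$. The segment from a feasible point of $S_1$ to $\hat v$ is feasible and stays in the ball. It avoids $S_2$, so its coordinates $(\bar b,\sigma)$ cannot leave $\mathcal B$, and those of $\hat v$ lie in $\mathcal B\setminus\mathcal B_\delta$. As $\delta$ is arbitrary, $\epsilon_N/\mathsf E(\kappa)\to1$, because $\sigma_*/(\pi b_*)=\sqrt{2\vartheta R}/\pi$. The norm bound follows from $\|\hat v\|\ge b_*/2$. \qed

\section{Analysis of the forecaster}

We use two standard facts about an $M\times D$ standard Gaussian matrix $Y$ with $M\ge2D$. First, $\|Y\|/\sqrt M$ and $\sqrt M/s_{\min}(Y)$ are at most $C$ with probability tending to one as $M\to\infty$, and have bounded moments of any fixed order for large $M$. Second, for a unit vector $x$, the variable $1/(x^\top(Y^\top Y)^{-1}x)$ has law $\chi^2_{M-D+1}$.

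\subsection{Random features}

Let $\Gamma$ be a $D\times\infty$ standard Gaussian matrix with columns $\gamma_k$, and let $S=\Gamma\Sigma\Gamma^\top$. Let $P$ be the orthogonal projector onto the range of $\Sigma^{1/2}\Gamma^\top$, and $Q=I-P$. The expression in the next lemma appears in \cite{derez}. We prove the relative error bound that we need.

\begin{lemma}\label{lem:rf}
For large $D$, $\kappa=\kappa_D$ and every $v\in\ell^2$,
\[
\E\big|\|Qv\|^2-R(\kappa;v)\big|\le CR(\kappa;v)/\sqrt D,\qquad\qquad \E|\kappa\tr S^{-1}-1|\le C/\sqrt D .
\]
\end{lemma}

\begin{proof}
Write $X=O_*(x)$ if $\|X\|_{L^p}\le C_px$ for each fixed $p$ and large $D$, uniformly in all indices. Let $S'$ be $S=\sum\omega_k\gamma_k\gamma_k^\top$ with at most two terms deleted, and let $\gamma$ be an independent standard Gaussian vector.

Keeping only the terms $k\le2D+2$ shows that $\|S'^{-1}\|=O_*(1/(\kappa D))$. Let $\Pi$ project onto the orthogonal complement of the columns $k\le D/2$ present in $S'$. Then
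\[
\gamma^\top\Pi S'\Pi\gamma\le\sum_{k>D/2}\omega_k\ip{\gamma_k}{\Pi\gamma}^2=O_*(\kappa D^2),
\]
where the sum runs over the terms of $S'$. By Cauchy--Schwarz, $\gamma^\top S'^{-1}\gamma\ge\|\Pi\gamma\|^4/(\gamma^\top\Pi S'\Pi\gamma)$. So $\kappa\gamma^\top S'^{-1}\gamma$ and its inverse are $O_*(1)$. By Jensen's inequality, the same holds for $\kappa\tr S'^{-1}$.

Let $T=\tr S^{-1}$ and $T_k=\gamma_k^\top S_{-k}^{-1}\gamma_k$, where $S_{-k}$ omits the term $k$. We have $0\le\tr S_{-k}^{-1}-T\le\|S_{-k}^{-1}\|$. With the moment bound for Gaussian quadratic forms, this gives $\kappa(T_k-T)=O_*(D^{-1/2})$. The Sherman--Morrison formula then gives
\[
Q_{kk}=\frac1{1+\omega_kT_k}=\frac1{1+\omega_kT}+O_*\big(q_k(1-q_k)D^{-1/2}\big).
\]
Since $\sum_k(1-Q_{kk})=D$, we obtain $D(1/T)-D(\kappa)=O_*(\sqrt D)$. On the other hand,
\[
|D(1/T)-D(\kappa)|\ge\frac{|\kappa T-1|}{\max(1,\kappa T)}\sum_kq_k(1-q_k).
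\]
By \eqref{eq:basic}, $\kappa T-1=O_*(D^{-1/2})$. Hence $Q_{kk}=(1-q_k)(1+O_*(D^{-1/2}))$.

For $k\ne l$, let $S'$ omit both terms. The $\{k,l\}$ block of $Q$ is the inverse of the $2\times2$ matrix with entries $\delta_{ij}+\sqrt{\omega_i\omega_j}\,\gamma_i^\top S'^{-1}\gamma_j$. Therefore
\[
Q_{kl}^2\le Q_{kk}Q_{ll}\,\frac{(\gamma_k^\top S'^{-1}\gamma_l)^2}{(\gamma_k^\top S'^{-1}\gamma_k)(\gamma_l^\top S'^{-1}\gamma_l)}=O_*\big((1-q_k)(1-q_l)/D\big).
\]
The law of $\Gamma$ is invariant under sign changes of its columns. So
\[
\E\Big(\sum_{k\ne l}v_kv_lQ_{kl}\Big)^2=2\sum_{k\ne l}v_k^2v_l^2\,\E Q_{kl}^2\le CR(\kappa;v)^2/D .\qedhere
\]
\end{proof}

\subsection{The pilot}

Let $v_0$ be the unit vector along the pilot SVM, $\epsilon_0$ its error, and $\Delta=\beta-v_0$. Then $\|\Delta\|=2\sin(\pi\epsilon_0/2)$. Let $\kappa_0$ solve $\mathsf N(\kappa_0)=n'$. Note that $\e(n')\asymp\e(n)$ by monotonicity of $\e(N)$ and $D_N$. By Theorem \ref{thm:law}, with probability tending to one,
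\[
\epsilon_0\asymp\e(n)\asymp\sqrt{R(\kappa_0)},\qquad\qquad\|v_0\|_\HH^2\le CR(\kappa_0)/\kappa_0 .
\]
We condition on a pilot with these properties. They imply
\begin{equation}\label{eq:pilot}
R(\kappa;v_0)\le CR(\kappa)\qquad\text{for all }\kappa .
\end{equation}
For $\kappa\le\kappa_0$, use $R(\kappa;v_0)\le\kappa\|v_0\|_\HH^2$ and the monotonicity of $R(\kappa)/\kappa$. For $\kappa\ge\kappa_0$, use $\sqrt{R(\kappa;v_0)}\le\sqrt{R(\kappa)}+\|\Delta\|$.

For a point of $I_2$ we have
\begin{equation}\label{eq:xi}
\E[\xi z]=\Delta,\qquad\qquad\E[\xi^2\ip xz^2]\le4\pi\epsilon_0\|x\|^2\quad\text{for all }x\in\ell^2 .
\end{equation}
The identity follows from $\E[z\sign\ip vz]=\sqrt{2/\pi}\,v$ for unit $v$. For the inequality, $\xi^2$ is $2\pi$ times the indicator of a mistake. This event depends only on the direction of the projection of $z$ on the plane of $\beta$ and $v_0$. It is independent of the length of that projection, whose mean square is $2$, and of the remaining coordinates.

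\subsection{Accuracy of the estimates}

Given the inputs, $\K^{1/2}\Xi$ has the same law as the matrix with rows $\Gamma\Sigma^{1/2}z_i$. So we may take $F_i=\Gamma\Sigma^{1/2}z_i$, with $\Gamma$ independent of the data. Given $\Gamma$, these are i.i.d.\ $\mathcal N(0,S)$. Put $\nu_D=\epsilon_0\sqrt{D+n\epsilon_0}/n$ and $R=R_D$. Lemma \ref{lem:rf} and \eqref{eq:pilot} give $\E\|Qv_0\|^2\le CR$. We compare \eqref{eq:Rhat} term by term with
\[
\|Q\beta\|^2=\|Qv_0\|^2+2\ip{Qv_0}\Delta+\|\Delta\|^2-\|P\Delta\|^2 .
\]
Suppose first that $\hat f$ is normalized exactly, so that $\hat f=\ip{v_0}z$. Write \eqref{eq:Rhat} as $U_1+U_2+U_3-U_4$.

\emph{First term.} Given $\Gamma$, $U_1$ has the law of $\|Qv_0\|^2\chi^2_{M-D}/(M-D)$. Its mean absolute error is at most $CR/\sqrt M$.

\emph{Second term.} On $I_2$, $\varrho_i=\ip{Qv_0+\zeta}{z_i}$, where $\zeta$ in the range of $P$ is the least squares estimation error. Given $\Gamma$, $\zeta$ is centred with covariance $\|Qv_0\|^2P/(M-D-1)$. Hence $\E\ip\zeta\Delta^2\le CR\epsilon_0^2/M$ and $\E\|Qv_0+\zeta\|^2\le CR$. By \eqref{eq:xi},
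\[
\E|U_2-2\ip{Qv_0}\Delta|\le C\sqrt{R\epsilon_0/n}\le C\sqrt{R\nu_D}.
\]

\emph{Third term.} Since $n'\hat\epsilon_0$ is binomial,
\[
\E\big|U_3-\|\Delta\|^2\big|\le C\,\E\big[|\hat\epsilon_0-\epsilon_0|(\hat\epsilon_0+\epsilon_0)\big]\le C\nu_D .
\]

\emph{Fourth term.} We have $F_i^\top\Theta F_j=\ip{z_i}{Wz_j}$ with $W=\Sigma^{1/2}\Gamma^\top\Theta\Gamma\Sigma^{1/2}$. On the range of $P$, $W$ is distributed as $(M-D-1)(Y^\top Y)^{-1}$, and it vanishes on the complement. Given $W$, the statistic $U_4$ has mean $\ip\Delta{W\Delta}$. By Hoeffding's variance formula and \eqref{eq:xi}, its variance is at most
\[
C\epsilon_0\|W\Delta\|^2/n+C\epsilon_0^2\|W\|_F^2/n^2\le C\|W\|^2\nu_D^2 .
\]
Also $\ip\Delta{W\Delta}$ has the law of $\|P\Delta\|^2(M-D-1)/\chi^2_{M-D+1}$, whose mean deviation from $\|P\Delta\|^2$ is at most $C\epsilon_0^2/\sqrt M\le C\nu_D$. So $\E|U_4-\|P\Delta\|^2|\le C\nu_D$.

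The same $\chi^2$ law, applied in an eigenbasis of $S$, gives $\E|\tr\Theta-\tr S^{-1}|\le C/(\kappa_D\sqrt M)$.

The actual normalization of $\hat f$ multiplies $U_1$ and $U_2$ by factors that are $1+O(\log n/\sqrt M)$ with probability tending to one. Moreover $\E(|U_1|+|U_2|)\le C(R+\sqrt{R\nu_D})$, because $|\ip{Qv_0}\Delta|\le\|Qv_0\|(\|Qv_0\|+\|Q\beta\|)$.

There are $O(\log^2n)$ grid points below $\min(M/2,n^2)$. We combine the above bounds with Lemma \ref{lem:rf}, Markov's inequality and a union bound. With probability tending to one, at all these grid points $D$,
\begin{equation}\label{eq:good}
|\hat R_D-R_D|\le\log^5n\,\Big(\frac{R_D}{\sqrt D}+\sqrt{R_D\nu_D}+\nu_D\Big),\qquad
\Big|\frac{\hat\kappa_D}{\kappa_D}-1\Big|\le\frac{\log^5n}{\sqrt D}.
\end{equation}
Since $n\epsilon_0\to\infty$, we also have $\hat\nu_D/\nu_D\to1$ in probability, uniformly in $D$.

\subsection{Proof of Theorem \ref{thm:upper}}

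Work on the event \eqref{eq:good}. The number $L$ exceeds every power of $\log n$ and is smaller than every power of $n$.

(a) If $R_D<L\nu_D/4$, then \eqref{eq:good} gives $\hat R_D<L\hat\nu_D$. So every retained point has $R_D\ge L\nu_D/4$, and there $\hat R_D$ and $\hat\kappa_D$ have relative error $O(\log^5n/\sqrt L)=o(1/\log n)$.

By \eqref{eq:basic}, consecutive values of $\log\kappa_{d_j}$ differ by an amount of order $1/\log n$. As $\vartheta$ is Lipschitz in $\log\kappa$, we get $\hat\vartheta_j=\vartheta(\kappa_{d_j})+o(1)$. Therefore, uniformly in $j$,
\[
\hat{\mathsf N}_j/\mathsf N(\kappa_{d_j})\to1,\qquad\hat{\mathsf E}_j/\mathsf E(\kappa_{d_j})\to1,\qquad\mathsf N(\kappa_{d_{j+1}})/\mathsf N(\kappa_{d_j})\to1 .
\]
By \eqref{eq:slow}, $\hat{\mathsf N}_0\le CL^{1+\alpha/2}<N$. So if an index $j$ is selected, then $\mathsf N(\kappa_{d_j})/N\to1$ and $R_{d_j}\asymp\e(N)^2\to0$. The future sample is independent of $j$, and Theorem \ref{thm:law} gives (a).

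(b) The hypotheses give $D_N\le m^{1-\eta}$ and $D_N\le n^{2-\eta}$. Fix a large constant $C_1$. Every $D\le C_1D_N$ is then below $\min(M/2,n^2)$.

For $D\le D_n$ we have $R_D\ge\e(n)^2$, so $\nu_D/R_D\le CD_n^{-1/2}$. For $D_n\le D\le C_1D_N$, \eqref{eq:slow} gives
\[
\frac{\nu_D}{R_D}\le\frac{C\e(n)\sqrt{D_N}}{n\,\e(N)^2}=C\Big(\frac{N\e(n)^2}{n^2\e(N)^3}\Big)^{1/2}\le Cn^{-\eta/2}.
\]
Both bounds are negative powers of $n$. By \eqref{eq:good}, all grid points up to $C_1D_N$ are retained. For $C_1$ large, one of them, other than the last, has $\hat{\mathsf N}_j\ge N$. \qed

\section{Impossibility beyond the horizon}

We prove Theorem \ref{thm:lower}. Write $D=D_N$, so that $R_D=\e(N)^2$. Call a sum of squared coordinates an \emph{energy}. We use two consequences of \eqref{eq:basic} and \eqref{eq:slow}.
\begin{itemize}
\item Adding energy of order $R_d$ at indices of order $d$ adds a term of order $R_d\min\{1,(d/d')^\alpha\}\le CR_{d'}$ to $R_{d'}$. By \eqref{eq:e}, the whole learning curve changes by at most a constant factor.
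\item Adding energy of order $R_D$ at indices at least $N'$ adds a term of order $R_D$ to $R_{d'}$, for every $1\le d'\le N'$. The curve becomes of order $\max\{\e(k),\e(N)\}$ for $n\le k\le N'$.
\end{itemize}
The added energy will always be $O(\e(n)^2)=o(1)$, so renormalizing the teacher has no effect on these statements.

\subsection{Too few labels: case (ii)}

Condition (ii) reads
\begin{equation}\label{eq:ii}
\frac{R_D\,D_n}{R_{D_n}\sqrt D}\le n^{-\eta/2}.
\end{equation}
With \eqref{eq:slow}, it implies $D/D_n\ge n^c$ for large $n$. Let $d=\lceil D_n\log n\rceil$. Then $d\ll D$ and $R_d\ge cR_{D_n}(\log n)^{-\alpha}$.

Let $E_k$ be the space of vectors supported on $(k,2k]$ and orthogonal to $\beta$. Under both priors the teacher is proportional to $\beta+\zeta+\zeta'$, where $\zeta,\zeta'$ are independent centred isotropic Gaussian vectors. The vector $\zeta$ lies in $E_d$ and has $\E\|\zeta\|^2=R_d$. The vector $\zeta'$ has $\E\|\zeta'\|^2=R_D$. It lies in $E_{\lceil D\rceil}$ under $\Pi_0$ and in $E_{N'}$ under $\Pi_1$.

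With probability tending to one, both squared norms are within a factor $2$ of their means. By orthogonality, energies add within each block, and the weights $1-q_k$ vary by a bounded factor there. So on this event the learning curves are as claimed. Conditioning the priors on it changes the laws by $o(1)$ in total variation, and we may work with the unconditioned priors.

Let $t_i=\ip\beta{z_i}$ and $I=\{i\le n:|t_i|\le4\e(n)\sqrt{\log n}\}$. With probability tending to one, $\|\zeta+\zeta'\|\le2\e(n)$, and then $y_i=\sign t_i$ for all labelled $i\notin I$. Also $\E|I|\le4D_n\sqrt{\log n}$, so $|I|\le d/4$ with probability tending to one.

Given all the $z_i$, the unnormalized scores on $I$ are Gaussian under $\Pi_j$, with mean $t_I$ and covariance
\[
C_j=R_dW+R_DW_j .
\]
Here $W$ and $W_j$ are the Gram matrices of the projections of $(z_i)_{i\in I}$ on the spaces of $\zeta$ and $\zeta'$, divided by the dimensions of these spaces. These projections are independent of $t$. Hence $W\succeq c\,\mathrm{Id}$ with probability tending to one, and $\E[\|W_j-\mathrm{Id}\|_F^2\mid t]\le C|I|^2/D$.

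Two Gaussian laws with the same mean are within $\frac32\|C_0^{-1/2}(C_1-C_0)C_0^{-1/2}\|_F$ in total variation \cite{dmr}. By \eqref{eq:ii}, the distance between the laws of $((z_i)_{i\le m},(y_i)_{i\le n})$ is at most
\[
o(1)+\frac{CR_D\,d}{R_d\sqrt D}\le o(1)+C(\log n)^{1+\alpha}n^{-\eta/2}\to0 .
\]

\subsection{Too few inputs: case (i)}

Let $Z$ be the $m\times\infty$ matrix with rows $z_i$, so that $\K=Z\Sigma Z^\top$. The next lemma says that the Gram matrix and the scores see the tail of the teacher only through a few moments.

\begin{lemma}\label{lem:mm}
Fix an integer $J\ge1$. Let $\beta(s)$, $0\le s\le1$, be an absolutely continuous path of unit vectors of length $\Lambda$. Suppose that it moves only finitely many coordinates, all of index at least $D$, and that $\sum_k\omega_k^j\beta_k(s)^2$ is constant for $0\le j<J$. Then for large $m$, the laws of $(\K,Z\beta(0))$ and $(\K,Z\beta(1))$ are within total variation distance
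\[
C_J\,\Lambda\,m^{\alpha+1/2}(m/D)^{\alpha J}.
\]
\end{lemma}

\begin{proof}
Fix $s$, write $\beta=\beta(s)$ and $f=Z\beta$, and let $\varphi(\K,f)$ be smooth and compactly supported with $|\varphi|\le1$. It suffices to bound $\frac d{ds}\E\varphi=\E\ip{Z\dot\beta}{\nabla_f\varphi}$.

\emph{Step 1: gaining powers of $\Sigma$.} Let $\partial$ denote the gradient in the symmetric matrix $\K$. Let $\nabla_{b,g}$ denote the derivative when row $b$ of $Z$ moves in the direction $g\in\ell^2$. For a smooth function $G(\K,f)$,
\begin{equation}\label{eq:chain}
\nabla_{b,g}G=2\sum_a(\partial G)_{ab}(Z\Sigma g)_a+\ip\beta g\,\partial_{f_b}G .
\end{equation}
For an $\mathbb R^m$-valued function $G$, put $(\mathcal LG)_a=2\sum_b(\partial G_b)_{ab}$. If $g\perp\beta$, then
\begin{equation}\label{eq:div}
\sum_b\nabla_{b,g}G_b=\ip{Z\Sigma g}{\mathcal LG}.
\end{equation}
For deterministic $g\perp\beta$, Gaussian integration by parts therefore gives $\E\ip{Zg}G=\E\ip{Z\Sigma g}{\mathcal LG}$. The moment conditions say that $\Sigma^j\dot\beta\perp\beta$ for $j<J$. Iterating,
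\begin{equation}\label{eq:iter}
\frac d{ds}\E\varphi=\E\ip{Z\Sigma^J\dot\beta}{\mathcal L^J\nabla_f\varphi}.
\end{equation}

\emph{Step 2: removing the derivatives.} Let $O$ have $2m$ orthonormal columns, supported on the first $2m+1$ coordinates, with $\beta^\top\Sigma^{-1}O=0$. Then $Y=ZO$ is an $m\times2m$ standard Gaussian matrix. Put
\[
B=\Sigma^{-1}OY^\top(YY^\top)^{-1},\qquad\text{so that}\qquad Z\Sigma B=\mathrm{Id},\quad B^\top\beta=0 .
\]
Let $\delta$ be the Gaussian divergence, that is, the adjoint of the gradient $\nabla$ with respect to $Z$. For a random vector $h\in\mathbb R^m$ define $(\mathcal Th)_b=\delta(e_b\otimes Bh)$, where $(e_b)$ is the standard basis. Applying \eqref{eq:div} with $g=Bh$ gives
\[
\E\ip h{\mathcal LG}=\E\ip{\mathcal Th}G .
\]
The vector $g_0=\beta-BZ\Sigma\beta$ satisfies $Z\Sigma g_0=0$ and $\ip\beta{g_0}=1$. So $\nabla_{b,g_0}\varphi=\partial_{f_b}\varphi$ by \eqref{eq:chain}, and \eqref{eq:iter} becomes
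\begin{equation}\label{eq:score}
\frac d{ds}\E\varphi=\E\big[\varphi\;\delta(h_J\otimes g_0)\big],\qquad h_J=\mathcal T^J(Z\Sigma^J\dot\beta).
\end{equation}

\emph{Step 3: bounds.} Let $\|X\|_{k,p}$ be the sum over $i\le k$ of the $L^p$ norms of $\|\nabla^iX\|_{\rm HS}$, where HS is the Hilbert--Schmidt norm. Meyer's inequality \cite[\S1.5]{nualart} states that $\|\delta(U)\|_{k,p}\le C_{k,p}\|U\|_{k+1,p}$ for Hilbert-valued fields $U$ and $1<p<\infty$, with constants independent of the dimensions.

The $i$th derivative of $Y^\top(YY^\top)^{-1}$ in directions $H_1,\dots,H_i$ is a sum of boundedly many matrix products. Each contains every $H_j$ or its transpose once, together with factors $Y$, $Y^\top$, $(YY^\top)^{-1}$ of total degree $-1-i$ in $Y$. Its operator norm is thus at most $X_i\,m^{-(1+i)/2}\prod_j\|H_j\|$, where $X_i$ depends only on $Y$ and has bounded moments of any fixed order.

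The squared Hilbert--Schmidt norm of a multilinear map is its mean square at independent standard Gaussian arguments, and these have $\E\|H_j\|^2\le Cm$. Since $\|\Sigma^{-1}O\|\le Cm^\alpha$, we obtain
\[
\|\nabla^iB\,x\|_{\rm HS}\le CX_i\,m^{\alpha-1/2}\|x\|\qquad\text{for all }x\in\mathbb R^m .
\]
The same bounds hold with $YY^\top+\varepsilon\,\mathrm{Id}$ in place of $YY^\top$. Letting $\varepsilon\downarrow0$ shows that $B$ belongs to the Sobolev spaces used here, for large $m$.

By the Leibniz rule and H\"older's inequality, $\|Bh\|_{k,p}\le Cm^{\alpha-1/2}\|h\|_{k,2p}$. The field $(e_b\otimes Bh)_{b\le m}$ has norm $\sqrt m\,\|Bh\|_{k,p}$. So Meyer's inequality gives
\[
\|\mathcal Th\|_{k,p}\le Cm^\alpha\|h\|_{k+1,2p}.
\]
For deterministic $g$ we have $\|Zg\|_{k,p}\le C\sqrt m\,\|g\|$. Hence $\|g_0\|_{1,4}\le Cm^\alpha$ and
\[
\|h_J\|_{1,4}\le C_Jm^{\alpha J+1/2}\|\Sigma^J\dot\beta\|\le C_Jm^{1/2}(m/D)^{\alpha J}\|\dot\beta\| .
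\]
One more use of Meyer's inequality bounds \eqref{eq:score} by $C_Jm^{\alpha+1/2}(m/D)^{\alpha J}\|\dot\beta\|$. Integrate over $s$.
\end{proof}

It remains to construct the path. Fix $J>(\alpha+1)/(\alpha\eta)$ and an integer $\varsigma$ with $\varsigma^\alpha\ge2A^2$. Let $k_j=\varsigma^j\lceil D\rceil$ for $1\le j\le J$, and $k_{J+1}=\max(\varsigma k_J,N')$. Then $\omega_{k_{j+1}}\le\omega_{k_j}/2$. The Lagrange coefficients
\[
\ell_j=\prod_{i\le J,\ i\ne j}\frac{\omega_{k_{J+1}}-\omega_{k_i}}{\omega_{k_j}-\omega_{k_i}}
\]
satisfy $|\ell_j|\le2^{J-1}$ and $\sum_{j\le J}\ell_j\omega_{k_j}^i=\omega_{k_{J+1}}^i$ for $0\le i<J$. Define
\[
\beta_{k_j}(s)=\sqrt{\beta_{k_j}^2+(2^J-s\ell_j)R_D}\quad(j\le J),\qquad\qquad\beta_{k_{J+1}}(s)=\sqrt{\beta_{k_{J+1}}^2+sR_D},
\]
and leave the other coordinates of $\beta$ unchanged. The moments of orders $0,\dots,J-1$ do not depend on $s$. In particular the norm is constant, and we divide by it. Each coordinate is monotone in $s$, so the length of the path is at most $C_J$.

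Let $\Pi_0$ and $\Pi_1$ be the point masses at the two endpoints. Both add energy of order $R_D$ at indices of order $D$. Only the second adds energy $R_D$ at the index $k_{J+1}\ge N'$. So their learning curves are as claimed. Since $D\ge m^{1+\eta}$, Lemma \ref{lem:mm} bounds the total variation distance by $C_Jm^{\alpha+1/2-\alpha\eta J}\to0$. The labels are functions of the scores, which completes the proof of Theorem \ref{thm:lower}. \qed

\end{document}
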